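\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\acc}{\mathsf{accept}}
\newcommand{\rej}{\mathsf{reject}}

\title{A Short Proof That Randomness Is Necessary\\ for Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Adaptive Data Analysis (ADA), a mechanism holds $n$ samples from an unknown
distribution and must estimate the means of adaptively chosen queries. Randomized
mechanisms can handle about $n^2$ queries. Cohen, Kaplan, Mansour, Sapir, Stemmer,
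and Tsfadia recently proved that an unbounded analyst can defeat any deterministic
mechanism with $O(n\log n)$ queries, over a domain of size $2^{O(n^2\log n)}$.

We give a short, self-contained proof of their theorem with the same parameters.
It uses Hoeffding's inequality, one union bound, and one averaging step. The
conclusion is also slightly stronger: the analyst is deterministic, and the
mechanism fails on \emph{every} sample.
\end{abstract}

\section{Introduction}

A small sample suffices to estimate many statistics, provided that they are chosen
in advance. The guarantee is lost when each statistic is chosen after seeing the
previous estimates, since those estimates carry information about the sample.
Dwork et al.~\cite{DFH15a} introduced \emph{Adaptive Data Analysis (ADA)} to
measure this loss. A mechanism receives $n$ independent samples from a
distribution $\PP$ on a domain $\X$. An adversarial analyst then presents
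functions $q:\X\to[0,1]$ one at a time, and the mechanism must estimate the mean
of each under $\PP$.

For randomized mechanisms, constant error, and large domains, the number of
queries that can be answered is $\tilde\Theta(n^2)$
\cite{DFH15a,BNS16,HU14,SU15}. Cohen et al.~\cite{CKM26} showed that
deterministic mechanisms can answer only $O(n\log n)$.

Their proof, the only one we know of, first uses threshold queries to attack
\emph{natural} mechanisms, which see a query only on their sample. It then makes a
general mechanism imitate a natural one. This second stage hides each query in a
random truth table, derives a total variation bound from Massart's lemma, chains
maximal couplings along the threshold queries, and handles adaptivity by a change
of measure. We show that general mechanisms can be attacked directly, with none of
these steps.

\subsection{Our Contributions}

\paragraph{Main result: A direct proof of the separation.}
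We prove the main theorem of Cohen et al.\ in the following form.

\begin{theorem}\label{thm:main}
Let $n\ge 2$. There is a domain $\X$ with $|\X|=2^{O(n^2\log n)}$ on which the
following holds. Given any deterministic mechanism $\M$ with sample size $n$, one
can choose a uniform distribution $\PP$ on $20n$ points of $\X$, and a
deterministic analyst asking $O(n\log n)$ adaptive Boolean queries, so that on
every sample from $\PP$ some answer of $\M$ has error greater than $0.1$.
\end{theorem}

\begin{remark}
This implies \cite[Theorem~1.2]{CKM26}, where the mechanism fails with probability
at least $9/10$. As in that theorem, both parties are computationally unbounded,
and the mechanism sees the whole truth table of each query.
\end{remark}

\paragraph{Extension to mechanisms with limited randomness.}
We also recover \cite[Theorem~1.4]{CKM26}.

\begin{theorem}\label{thm:bits}
Let $n\ge2$ and $b\ge0$. There is a domain $\X$ with
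$|\X|=2^{O(n^2\log n+nb)}$ on which the following holds. Given any mechanism $\M$
with sample size $n$ and at most $b$ private random bits, one can choose a uniform
distribution on $20n$ points of $\X$, and an analyst asking $O(n\log n+b)$
adaptive Boolean queries, so that with probability at least $9/10$ some answer of
$\M$ has error greater than $0.1$.
\end{theorem}

\subsection{Technical Overview for Theorem~\ref{thm:main}}

We keep the halving strategy of \cite{CKM26}. The analyst tracks the
\emph{surviving} datasets, those consistent with the interaction so far. In each
round it asks a \emph{separating} query, one for which any accurate answer
eliminates a constant fraction of the survivors. There are only $(20n)^n$
datasets and the true one is never eliminated, so the mechanism errs within
$O(n\log n)$ rounds. The task is to show that a separating query always exists.

The support points are the rows of a binary matrix $R$, and each query asks how
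far a given vector is from a given column of $R$. If no query is separating, then
a large majority of the survivors responds correctly to \emph{every} query. These
responses reveal most of $R$. A typical row belongs to few survivors, so the
majority does not change when we discard those that contain it. Hence some row can
be approximately recovered from the transcript and the \emph{other} rows. For a
random matrix whose rows are much longer than a transcript, this is impossible for
all transcripts at once. We fix such a matrix before the interaction starts.

\subsection{Other Related Works}

Besides the halving strategy, we take several ingredients from \cite{CKM26}: the
support with one hidden point per index, the reduction of answers to bits, the
count of how often points occur among survivors, the use of datasets that omit a
point, and the treatment of a random seed as part of the dataset. The new step is
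to derive a separating query from the unpredictability of the rows.

Our queries are the one-time-pad queries used in the lower bounds of Hardt and
Ullman~\cite{HU14} and Steinke and Ullman~\cite{SU15}. Cohen et al.\ point out
that such encryption does not make a mechanism natural once the keys are fixed
\cite[Section~1.2.2]{CKM26}; our argument does not need it to. Recovering a column
by taking any candidate that passes the queries follows the reconstruction attack
of Dinur and Nissim~\cite{DN03}. Predicting by a majority of the survivors comes
from the Halving algorithm~\cite{Lit88}. The union bound over short transcripts is
the description-length argument of Dwork et al.~\cite{DFH15b}, who used it to
prove positive results for ADA.

\section{Preliminaries}

We write $[N]=\{1,\dots,N\}$, $\dist$ for Hamming distance, and
$q(\PP)=\E_{x\sim\PP}[q(x)]$.

\begin{definition}[Deterministic mechanism]
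A deterministic mechanism with sample size $n$ is an arbitrary function $\M$ that
maps a dataset $S\in\X^n$ and queries $q_1,\dots,q_t:\X\to[0,1]$ to a real answer
$a_t=\M(S;q_1,\dots,q_t)$. The \emph{error} of this answer is $|a_t-q_t(\PP)|$.
In the interaction, $S\sim\PP^n$, and the analyst chooses $q_t$ after seeing
$a_1,\dots,a_{t-1}$. The analyst knows $\M$ and $\PP$, but not $S$.
\end{definition}

The only outside result we use is a special case of Hoeffding's inequality.

\begin{fact}[\cite{Hoe63}]\label{fact:hoeffding}
If $g\in\{0,1\}^m$ is fixed and $x\in\{0,1\}^m$ is uniform, then
$\Pr[\dist(g,x)\le m/4]\le e^{-m/8}$.
\end{fact}

\section{A Plain-Model Lower Bound}

\subsection{The distribution and the queries}

Set
\[
 N=20n,\qquad k=\lceil 4n\ln N\rceil,\qquad m=24kN,\qquad
 \X=[N]\times\{0,1\}^m .
\]
Then $|\X|=2^{O(n^2\log n)}$ and $m\le 24N^3\le 4^N$. Let $\M$ be a deterministic
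mechanism over $\X$. For a matrix $R\in\{0,1\}^{N\times m}$ with rows
$R_1,\dots,R_N$, let $\PP_R$ be uniform on the $N$ points $(i,R_i)$.

\paragraph{Queries.}
Let $\Q$ consist of the $m2^N$ Boolean queries
\[
 q_{j,c}(i,x)=x_j\oplus c_i,\qquad j\in[m],\quad c\in\{0,1\}^N .
\]
This family does not depend on $R$. The mean $q_{j,c}(\PP_R)$ is the fraction of
positions in which $c$ differs from column $j$ of $R$.

We keep one bit of each answer, called the \emph{response}. It is $\acc$ if the
answer is at most $0.1$, and $\rej$ otherwise. A response to $q$ is \emph{valid}
if it arises from some answer within $0.1$ of $q(\PP_R)$. In particular,
\begin{equation}\label{eq:valid}
 \text{only $\acc$ is valid if $q(\PP_R)=0$,}\qquad
 \text{only $\rej$ is valid if $q(\PP_R)>1/5$.}
\end{equation}

\paragraph{Surviving datasets.}
A \emph{transcript} is any sequence $T$ of at most $k$ pairs from
$\Q\times\{\acc,\rej\}$, whether or not it can occur in an interaction. Let $H_T$
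be the set of datasets $S\in\{(1,R_1),\dots,(N,R_N)\}^n$ on which $\M$, when asked
the queries of $T$ in order, gives the responses of $T$. The \emph{response of
$S\in H_T$ to $q$} is the response of $\M$ on $S$ when $q$ is asked next. Let
$H_{T,i}$ be the set of datasets in $H_T$ that do not contain $(i,R_i)$.

\begin{definition}[Separating query]
A query $q\in\Q$ is \emph{separating} for $T$ if each valid response to $q$ is
given by at most $\frac34|H_T|$ of the datasets in $H_T$.
\end{definition}

\subsection{Key probabilistic lemma}

We let the datasets that omit row $i$ try to guess it.

\begin{definition}[Guess]\label{def:guess}
For a transcript $T$ and $i\in[N]$, define $g_{T,i}\in\{0,1\}^m$ as follows. For
each $j\in[m]$, take the lexicographically first $c\in\{0,1\}^N$ such that more
than half of the datasets in $H_{T,i}$ accept $q_{j,c}$. The $j$-th bit of
$g_{T,i}$ is $c_i$, or $0$ if there is no such $c$.
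\end{definition}

\begin{lemma}\label{lem:matrix}
There is a matrix $R$ such that $\dist(g_{T,i},R_i)>m/4$ for every transcript $T$
and every $i\in[N]$.
\end{lemma}

\begin{proof}
Draw $R$ uniformly, and fix $T$ and $i$. The guess $g_{T,i}$ is computed by
running $\M$ on fixed queries and on datasets made of the points $(\ell,R_\ell)$
with $\ell\ne i$. It is therefore independent of $R_i$, and
Fact~\ref{fact:hoeffding} gives
\[
 \Pr[\dist(g_{T,i},R_i)\le m/4]\le e^{-m/8}=e^{-3kN}.
\]
Since $4N\le2^N$ and $m\le4^N$, the number of pairs $(T,i)$ is
\[
 N\sum_{t=0}^k(2m2^N)^t\le 2N(2m2^N)^k\le(4Nm2^N)^k\le16^{kN}.
\]
As $16<e^3$, a union bound proves the lemma.
\end{proof}

\subsection{Finding a separating query and completing the proof}

Fix a matrix $R$ as in Lemma~\ref{lem:matrix}.

\begin{lemma}\label{lem:separating}
Every transcript has a separating query.
\end{lemma}

\begin{proof}
Suppose that $T$ has none. Then every $q\in\Q$ has a valid response that is given
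by more than $\frac34|H_T|$ of the datasets in $H_T$. In particular, $H_T$ is
nonempty and this response is unique. Call it the \emph{consensus} on $q$.

\emph{The consensus reveals most of $R$.}
Define a matrix $C\in\{0,1\}^{N\times m}$ whose column $j$ is the
lexicographically first $c$ for which the consensus on $q_{j,c}$ is $\acc$. By
\eqref{eq:valid}, column $j$ of $R$ is such a vector $c$, and every such vector is
within distance $N/5$ of it. So $C$ is well defined, and it differs from $R$ in at
most $mN/5$ entries.

\emph{Some well-approximated row is in few datasets.}
Let $d_i=\dist(C_i,R_i)/m$, where $C_i$ is row $i$ of $C$. Let $p_i$ be the
fraction of datasets in $H_T$ that contain $(i,R_i)$. We have just shown that
$\sum_i d_i\le N/5$. Each dataset contains at most $n$ points, so
$\sum_i p_i\le n=N/20$. Hence some $i$ satisfies
\[
 d_i+p_i\le\tfrac15+\tfrac1{20}=\tfrac14 .
\]

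\emph{The other datasets guess this row.}
For every $q\in\Q$, the number of datasets in $H_{T,i}$ that give the consensus
response exceeds
\[
 \bigl(\tfrac34-p_i\bigr)|H_T|\ \ge\ \tfrac12|H_T|\ \ge\ \tfrac12|H_{T,i}| .
\]
So more than half of $H_{T,i}$ accepts $q$ exactly when the consensus on $q$ is
$\acc$. Comparing Definition~\ref{def:guess} with the definition of $C$, we get
$g_{T,i}=C_i$. Thus $\dist(g_{T,i},R_i)=d_im\le m/4$, contrary to the choice
of $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\PP=\PP_R$. In each of $k$ rounds, the analyst asks the first query of $\Q$,
in some fixed order, that is separating for the current transcript. One exists by
Lemma~\ref{lem:separating}. Suppose that on some sample $S$ all $k$ answers have
error at most $0.1$. Then every response is valid, so the final transcript $T$
satisfies
\[
 |H_T|\le(3/4)^kN^n<e^{-k/4}N^n\le1 .
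\]
This is impossible, because $S\in H_T$.
\end{proof}

\subsection{Mechanisms with limited randomness}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Regard $\M$ as a deterministic mechanism with an additional input, a uniform seed
$\sigma\in\{0,1\}^b$. We keep $N=20n$ and $\X=[N]\times\{0,1\}^m$, and change $m$.

Suppose first that $b\le2^N$. Set $k=\lceil4(n\ln N+b)\rceil$ and $m=24kN$. Then
$m=O(n^2\log n+nb)$, and $k\le5\cdot2^N$ gives $m\le120N2^N\le4^N$. Let $H_T$
consist of the pairs $(S,\sigma)$ consistent with $T$, and $H_{T,i}$ of those
pairs in which $S$ omits $(i,R_i)$. The guess $g_{T,i}$ is still independent of
$R_i$, and each pair still contains at most $n$ points. So
Lemmas~\ref{lem:matrix} and~\ref{lem:separating} hold with the same proofs. Since
$(3/4)^k2^bN^n<1$, the analyst above forces an error greater than $0.1$ for every
sample and every seed.

If $b>2^N$, the query budget allows a nonadaptive attack. Set
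$m=3\cdot2^N\le3b$, and ask the $m$ queries $q_{j,\mathbf 0}(i,x)=x_j$. Draw $R$
uniformly, and condition on the seed, the sampled indices, and the sampled rows.
This fixes all the answers. Setting the unsampled bits of column $j$ to all zeros
or to all ones gives two values of $q_{j,\mathbf 0}(\PP_R)$ at least $19/20$
apart, and one of them is more than $0.1$ from the $j$-th answer. So each answer
has error greater than $0.1$ with probability at least $2^{-N}$, independently
across columns. The probability that all errors are at most $0.1$ is therefore at
most $(1-2^{-N})^m\le e^{-3}<1/10$. By averaging, the same bound holds for some
fixed $R$.
\end{proof}

\section*{AI disclosure}
The proof and the text of this note were produced by an AI model (Claude).

\end{document}
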